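# Bayesian Bootstrap for All Boundary Crossing Probabilities of Empirical Processes under the Uniform Entropy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathscr F$ be a countable class of functions with a square integrable envelope and a finite uniform entropy integral. Run the Bayesian bootstrapped empirical process (BBEP) through all sample sizes with one sequence of exponential weights. We show that, for almost all samples, its conditional probability of ever crossing a boundary after time $m$ approximates the corresponding probability for the empirical process. The error tends to zero as $m\to\infty$, uniformly over all deterministic boundaries. The Gaussian limit process can fail to have this property, even for a bounded class satisfying the same conditions. The entropy condition cannot be replaced by the Donsker property.

**Keywords:** Bayesian bootstrap; empirical process; boundary crossing; uniform entropy; sequential confidence band

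## 1 Introduction

Consider i.i.d. observations $X_1,X_2,\dots$ with law $P$, and their empirical process $G_n$ over a class $\mathscr F$. The bootstrap of Efron [1] estimates the law of $G_n$ by resampling. The Bayesian bootstrap of Rubin [2] uses Dirichlet weights instead, and leads to the BBEP $D_{n,v}$. Lo [3] proves its validity for distribution functions on the line. Zhang and Lin [4] treat unbounded classes whose graphs have polynomial discrimination. The theorems of Giné and Zinn [5] and of Præstgaard and Wellner [6] cover, for Efron's and for exchangeable weights respectively, all Donsker classes with a square integrable envelope. These results concern one sample size at a time.

In [4], the weights for all $n$ come from a single exponential sequence, so one simulation produces a whole path $(D_{n,v})_{n\ge1}$. Does it simulate the path $(G_n)_{n\ge 1}$? Sequential inference needs the probability that $\sup_{\mathscr F}|G_nf|$ exceeds a boundary $b_n$ for some $n\ge m$. On long horizons, a shift of order $(\log\log n)^{-1/2}$ in $b_n$ can change this probability by a constant. This is finer than the almost sure error $o(\sqrt{\log\log n})$ of Dudley and Philipp [7], and finer than the error $o(1)$ of Major [8] for a single function. Indeed, Einmahl [10] shows that finite variance does not suffice for the Darling–Erdős theorem [9]. He recovers that theorem with truncated variances, and Dierickx and Einmahl [11] extend this to $\mathbf R^d$. Recent asymptotic time-uniform methods, Gaussian [12–14] or bootstrap [15, 16], treat particular statistics and particular families of boundaries.

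We prove that the BBEP estimates the crossing probabilities of all boundaries at once, for countable classes with a square integrable envelope and a finite uniform entropy integral. We know of no earlier result of this kind, even for one function with only a finite variance. We also give a bounded class of this type for which the Gaussian limit is as wrong as possible. Hence the theorem cannot be obtained by comparing both paths with that limit, whether or not the covariances are truncated.

The proof compares the paths block by block, with summable errors. It builds on Lindeberg's method for a smoothed maximum, as used by Chatterjee [17] and by Chernozhukov, Chetverikov and Kato [18]. We must handle nets whose entropy is nearly the sample size, so we smooth each link of a chaining at its own temperature. This recursion is borrowed from spin glass theory (cf. [19]). The nets come from Rudelson and Vershynin [20] and are built on an enlarged ghost sample. The treatment of large observations follows the idea of [10, 11], and the anti-concentration argument is that of Nazarov [21]. Section 2 states the results, and Section 3 proves them.

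## 2 Main results

Let $\boldsymbol X=(X_1,X_2,\dots)$ be i.i.d. with law $P$ on a measurable space. Let $y_1,y_2,\dots$ be independent standard exponential variables, independent of $\boldsymbol X$. Write $Qf=\int f\,\mathrm dQ$, let $P_n$ be the empirical measure, and put $G_n=\sqrt n(P_n-P)$. The supremum norm over $\mathscr F$ is $\|\cdot\|$.

**Definition 1** The BBEP is
$$D_{n,v}f=\sqrt n\Big(\frac{\sum_{t\le n}y_tf(X_t)}{\sum_{t\le n}y_t}-P_nf\Big).$$
Its crossing error after time $m$ is
$$\Delta_m=\sup_b\big|\mathbb P(\|G_n\|\le b_n\ \forall n\ge m)-\mathbb P(\|D_{n,v}\|\le b_n\ \forall n\ge m\mid\boldsymbol X)\big|,\tag{1}$$
where $b$ runs over all sequences in $[0,\infty]$.

**Condition 1** $\mathscr F$ is a countable class of measurable functions with an envelope $0<F<\infty$ such that $PF^2<\infty$.

**Condition 2** $\int_0^1\sqrt{H(t)}\,\mathrm dt<\infty$. Here $H(t)$ is the supremum, over finitely supported probability measures $Q$, of the logarithm of the covering number of $\mathscr F$ in $L^2(Q)$ at radius $t(QF^2)^{1/2}$.

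Polynomial discrimination, assumed in [4], gives $H(t)=O(\log(e/t))$ (Lemma II.36 in [22]). Countability only serves measurability. Adding pointwise limits of sequences in $\mathscr F$ does not change (1).

**Theorem 1** Under Conditions 1 and 2, the following hold for almost all samples $\boldsymbol X$ as $m\to\infty$.

1) $\Delta_m\to0$.

2) For every $\eta>0$, uniformly over all arrays $b_n(f)\in[\eta,\infty]$,
$$\mathbb P(G_nf\le b_n(f)\ \forall f,\ \forall n\ge m)-\mathbb P(D_{n,v}f\le b_n(f)\ \forall f,\ \forall n\ge m\mid\boldsymbol X)\to0.$$

**Corollary 1** Assume Conditions 1 and 2, and let $0<\alpha<1$.

1) Suppose that some $f\in\mathscr F$ has positive variance. Given $m\le N<\infty$ and numbers $w_n>0$, let $c^*$ be the conditional $(1-\alpha)$-quantile of $\max_{m\le n\le N}w_n\|D_{n,v}\|$. Then $\mathbb P(\max_{m\le n\le N}w_n\|G_n\|\le c^*)\to1-\alpha$ as $m\to\infty$, uniformly in $N$ and $w$.

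2) Given $b$, let $p_n^*=\mathbb P(\|D_{j,v}\|>b_j\text{ for some }m\le j\le n\mid X_1,\dots,X_n)$. Report the band $P_nf\pm b_n/\sqrt n$ at each $n\ge m$ for as long as $p_n^*\le\alpha$. The probability that some reported band misses some $Pf$ is at most $\alpha+o(1)$ as $m\to\infty$, uniformly in $b$.

The Gaussian counterpart of $(G_n)$ is $B_n=n^{-1/2}\sum_{t\le n}B^{(t)}$, where the $B^{(t)}$ are independent $P$-bridges.

**Theorem 2** 1) There are a law $P$ and a uniformly bounded class satisfying Conditions 1 and 2 such that (1), with $B_n$ in place of $D_{n,v}$, equals $1$ for every $m$.

2) There are a law $P$ and a countable, uniformly bounded $P$-Donsker class such that, almost surely, $\Delta_m=1$ for every $m$.

3) If $\mathscr F$ is a countable $P$-Donsker class and $\Delta_m\to0$ almost surely, then $P\sup_{\mathscr F}|f-Pf|^2<\infty$.

## 3 Proofs of the main results and lemmas

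Conditions 1 and 2 are in force until the proof of Theorem 2. They are preserved when $\mathscr F$ and $F$ are replaced by $\{\pm(f-Pf)\}$ and $F+PF$. We therefore assume $Pf=0$ and $\mathscr F=-\mathscr F$. Constants $C,c>0$ may depend on $P$, $\mathscr F$ and $F$. Put $\xi_t=y_t-1$, and let $g_t$ be independent standard normal variables, independent of everything else. Time is divided into blocks $I_k=\{4^k,\dots,4^{k+1}-1\}$.

We use the following standard inequality. For finitely many independent pairs $(c_r,Y_r)$ with $c_r$ real, and for $p\ge2$,
$$\Big\|\max_N\sup_f\Big|\sum_{r\le N}\big(c_rf(Y_r)-\mathbb Ec_rf(Y_r)\big)\Big|\Big\|_p\le C_p\Big\|\Big(\sum_rc_r^2F(Y_r)^2\Big)^{1/2}\Big\|_p.\tag{2}$$
It follows from Doob's inequality, symmetrization, and Dudley's bound with $Q$ proportional to $\sum c_r^2\delta_{Y_r}$ (cf. Theorem 2.14.1 in [23]).

**Lemma 1** There are numbers $\omega_j\ge4^{-j}$, $j\ge1$, with $\sum\omega_j^{2/3}<\infty$ and the following property. For any list $E$ of at most $N$ points, there are maps $\pi_j:\mathscr F\to\mathbf R^E$, with $\pi_0=0$, such that $|f/F-\pi_jf|\le2^{-j}$ on $E$ and $(\pi_1f,\dots,\pi_jf)$ takes at most
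$$\exp\{\omega_j4^j\log^2(e+N4^{-j})\}$$
values.

**Proof** For a class of functions $h$, let $\mathrm{fat}(t)$ be the largest number of points $x$ that admit levels $\ell(x)$ such that every sign pattern is realized as $\pm(h(x)-\ell(x))\ge t$. A special case of Theorem 4.4 in [20] states that a class bounded by $1$ on $N$ points has a supremum norm $1/4$-net of size at most $\exp\{Cd\log^2(e^2+N/d)\}$. Here $d=\mathrm{fat}(c)$, and $C,c$ are absolute. The bound increases with $d$.

Suppose that $\{f/F\}$ shatters $d$ points at scale $t$. By the Varshamov–Gilbert bound, $e^{d/8}$ of its members are $t$-separated in $L^2$ of the uniform law on these points. Taking $Q$ proportional to $F^{-2}$ on them gives $\mathrm{fat}(t)\le8H(t/3)$. By Condition 2, $\mathrm{fat}(c2^{-j})\le w_j^24^j$ for a positive summable sequence $(w_j)$.

Construct the $\pi_j$ successively, applying the quoted theorem to each cell of $\pi_{j-1}$ after translation and dilation. The logarithm of the number of subcells is at most
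$$Cw_j^24^j\log^2(e^2+N4^{-j}w_j^{-2})\le Cw_j^{3/2}4^j\log^2(e+N4^{-j}).$$
Summing over the steps shows that $\omega_j=C\sum_{i\le j}w_i^{3/2}4^{i-j}(1+j-i)^2$ works. ∎

Next, let $\mathscr T$ be a finite set of sequences $\tau=(\tau_0,\dots,\tau_M)$ of Euclidean vectors. Suppose that $(\tau_0,\dots,\tau_l)$ takes at most $e^{L_l}$ values. Put $\lambda_l=2^{l/4}$. For a vector $w$ and a symmetric matrix $A$, define
$$|w|_l=\max_\tau|\langle\tau_l,w\rangle|,\qquad|w|_*=\Big(\sum_l\lambda_l^2|w|_l^3\Big)^{1/3},\qquad[A]=\sum_{l\le l'}\lambda_l\max_{\tau,\tau'}|\tau_l^{\mathsf T}A\tau'_{l'}|.$$

**Lemma 2** Let $\Psi(z)$ be the maximum of $\langle\sum_l\tau_l,z\rangle+c_\tau$ over a nonempty subset of $\mathscr T$, where the $c_\tau$ are arbitrary reals. There is a smooth $\Phi$ such that, with an absolute constant $C$,
$$0\le\Phi-\Psi\le\sum_lL_l/\lambda_l,\qquad|\partial_w^r\Phi|\le C|w|_*^r\quad(r=1,2,3),$$
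$$|\mathrm{tr}(A\nabla^2\Phi)|+|\nabla\Phi^{\mathsf T}A\nabla\Phi|\le C[A].$$

**Proof** The initial segments of the sequences in the subset form a tree. At a leaf, put $\Phi_\tau=\langle\sum\tau_l,z\rangle+c_\tau$. At a node $\sigma=(\tau_0,\dots,\tau_{l-1})$ with children $\sigma'$, put
$$\Phi_\sigma=\lambda_l^{-1}\log\sum_{\sigma'}\exp(\lambda_l\Phi_{\sigma'}).$$
Let $\Phi$ be the function at the root. The first assertion is immediate.

Choose a random leaf by moving from $\sigma$ to $\sigma'$ with probability $\exp\{\lambda_l(\Phi_{\sigma'}-\Phi_\sigma)\}$. Let $\mathrm E_l$ be expectation given $\tau_0,\dots,\tau_l$, and let $\mathrm E=\mathrm E_{-1}$. Put $\delta_l=(\mathrm E_l-\mathrm E_{l-1})\sum_{l'\ge l}\tau_{l'}$ and $d_l=\langle\delta_l,w\rangle$. Differentiating the recursion gives
$$\nabla\Phi=\mathrm E\sum_l\tau_l,\qquad\nabla^2\Phi=\sum_l\lambda_l\mathrm E\,\delta_l\delta_l^{\mathsf T},$$
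$$\partial_w^3\Phi=\sum_l\lambda_l^2\mathrm Ed_l^3+3\sum_{l<l'}\lambda_l\lambda_{l'}\mathrm Ed_ld_{l'}^2.$$

Let $x_l=\lambda_l^{2/3}\sum_{l'\ge l}|w|_{l'}$, so that $|d_l|\le2\lambda_l^{-2/3}x_l$. Since $\lambda_l$ is geometric, Young's inequality gives $\sum x_l^3\le C|w|_*^3$. The three directional derivatives are bounded by
$$x_0,\qquad4\sum_l\lambda_l^{-1/3}x_l^2,\qquad24\sum_{l\le l'}(\lambda_l/\lambda_{l'})^{1/3}x_lx_{l'}^2.$$
Hölder's inequality now gives the second assertion. For the third, expand $\delta_l^{\mathsf T}A\delta_l$ and $\nabla\Phi^{\mathsf T}A\nabla\Phi$ bilinearly. A pair of indices $l'\le l''$ occurs in $\delta_l^{\mathsf T}A\delta_l$ only if $l\le l'$, and $\sum_{l\le l'}\lambda_l\le C\lambda_{l'}$. ∎

We now choose truncation levels. For integers $r$, put
$$q_r=PF^2\mathbf 1\{2^{r-1}<F\le2^r\},\qquad\kappa_r=q_r+\sum_{j\ge1}\omega_j^{1/3}q_{r-j},\qquad\theta_k(s)=\sum_{|r|\le s}\kappa_{k+r}.$$
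By Young's inequality, $\kappa\in\ell^2$ and $\sum_k\theta_k(s)^2\le Cs^2$. Let $s_k$ be the largest integer $s\in[1,k/2]$ with $\theta_k(s)\le s^{-7}$, or $1$ if there is none. If $s_k<s$, then $k<2s$ or $\theta_k(s)>s^{-7}$. This happens for at most $Cs^{16}$ values of $k$. Hence
$$\sum_ks_k^{-17}<\infty.\tag{3}$$
Let $A_k=\{F\le2^{k-s_k}\}$ and $Q_k=P(\cdot\mid A_k)$. For large $k$,
$$\theta_k(s_k)\le s_k^{-7},\qquad Q_k\le2P,\qquad P(A_k^c)\le C2^{-k},\qquad\sup_f|Q_kf|\le C2^{-k/2}.\tag{4}$$

For laws $\mu,\nu$ of processes $z$ on a countable index set, define
$$\rho_\varepsilon(\mu,\nu)=\sup_\beta\max\{\mu(z\le\beta)-\nu(z\le\beta+\varepsilon),\ \nu(z\le\beta)-\mu(z\le\beta+\varepsilon)\}.$$
The inequalities are coordinatewise, and $\beta$ has values in $(-\infty,\infty]$. By monotone limits, it suffices to take $\beta$ with finitely many finite entries, all rational. So $\rho_\varepsilon$ is measurable, as is $\Delta_m$. It is jointly convex, and it satisfies the triangle inequality when the subscripts are added. If two processes are uniformly $\varepsilon$-close outside an event of probability $p$, then $\rho_\varepsilon\le p$ for their laws.

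Let $\tilde X_t$, $t\in I_k$, be i.i.d. with law $Q_k$. Let $\zeta$ be one of the sequences $1,\xi,g$, independent of the $\tilde X_t$. Put
$$S^\zeta(n,f)=2^{-k}\sum_{t\in I_k,\,t\le n}\big(\zeta_tf(\tilde X_t)-\mathbb E\zeta_t\,Q_kf\big),\qquad n\in I_k,\ f\in\mathscr F.$$
Let $\mu_k^1$ be the law of $S^1$. Let $\mu_k^\xi$ and $\mu_k^g$ be the conditional laws of $S^\xi$ and $S^g$ given the $\tilde X_t$.

**Lemma 3** For large $k$, with $\varepsilon=s_k^{-1/2}$, the variable
$$R_k=\rho_{12\varepsilon}(\mu_k^1,\mu_k^g)+\rho_{12\varepsilon}(\mu_k^\xi,\mu_k^g)$$
satisfies $\mathbb ER_k\le Cs_k^{-17}$.

**Proof** Write $s=s_k$ and $K=s^2$.

*Step 1: a ghost array.* Let $Y_x$, $x=(t,a)\in E=I_k\times\{1,\dots,K\}$, be i.i.d. with law $Q_k$. Realize $\tilde X_t$ as $Y_{t,a_t}$, where the $a_t$ are independent and uniform. Put $u_x=2^{-k}F(Y_x)\le2^{-s}$. With $e_x$ the unit vectors of $\mathbf R^E$, set
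$$U_t=e_{t,a_t}-K^{-1}\sum_ae_{t,a},\qquad z^\zeta=\sum_t\zeta_tU_t,\qquad\phi(n,f)=\big(2^{-k}f(Y_{t,a})\mathbf 1\{t\le n\}\big)_{(t,a)\in E}.$$
Cut $I_k$ into $s^4$ runs of nearly equal length, and let $\bar n$ be the last point of the run containing $n$. Then $S^\zeta(n,f)-\langle\phi(\bar n,f),z^\zeta\rangle$ equals
$$\big[S^\zeta(n,f)-S^\zeta(\bar n,f)\big]+\frac{2^{-k}}K\sum_{t\le\bar n}\sum_a\zeta_t\big(f(Y_{t,a})-Q_kf\big)+2^{-k}Q_kf\sum_{t\le\bar n}(\zeta_t-\mathbb E\zeta_t).\tag{5}$$

By Rosenthal's inequality, a sum of $N$ independent copies of $u_x^2$ has $L^{17}$ norm at most $C(N4^{-k}+4^{-s})$. Apply (2) on each run for the first term of (5), and conditionally on $\zeta$ for the second. Use (4) for the third. The suprema of the three terms have $L^{34}$ norms at most $Cs^{4/34-2}$, $CK^{-1/2}$ and $C2^{-k/2}$. All of these are $O(1/s)$. Hence the supremum of the absolute value of (5) exceeds $\varepsilon/2$ with probability $O(s^{-17})$.

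*Step 2: removing the fine and critical scales.* Let $E_i=\{x:2^{-i-1}<u_x\le2^{-i}\}$ for $i\ge s$. Call the array good if
$$\sum_xu_x^2\le CK,\qquad\sum_{|i-j|\le s}\omega_j^{1/3}\sum_{x\in E_i}u_x^2\le CKs^{-7}.\tag{6}$$
The left sides have means at most $6KPF^2$ and $6K\theta_k(s)$, and variances $O(Ks^24^{-s})$. For a suitable $C$, the array is therefore good with probability $1-O(s^{-17})$. Fix a good array. In this step and the next, all expectations are conditional on it.

By (6), $|E_i|\le CK4^i$. Apply Lemma 1 on each nonempty $E_i$. Let $\phi_{ij}(\bar n,f)$ be the vector with coordinates $u_x(\pi_jf-\pi_{j-1}f)(x)$ at those $x=(t,a)\in E_i$ with $t\le\bar n$, and zero elsewhere. Its coordinates are at most $3\cdot2^{-j}u_x$ in absolute value. As $\bar n$ and $f$ vary, it takes at most $e^{L_{ij}}$ values, where
$$L_{ij}=C\omega_j4^j\big(s+(i-j)_+\big)^2\ge1.$$
Call $(i,j)$ coarse if $1\le j\le i-s$, and critical if $i-s<j\le i+s$. Let $\phi^0$ be the sum of the $\phi_{ij}$ over coarse pairs.

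After the coarse and critical terms are subtracted from $\phi$, each remaining coordinate is at most $2^{1-s}u_x^2$ in absolute value. Since $|z_{t,a}^\zeta|\le|\zeta_t|$, the supremum of this remainder's contribution to $\langle\phi,z^\zeta\rangle$ has $L^{34}$ norm at most $CK2^{-s}$.

For a critical pair, condition on $\zeta$ and apply Hoeffding's inequality to the independent centered vectors $U_t$. This gives
$$\big\|\max_{\bar n,f}|\langle\phi_{ij},z^\zeta\rangle|\big\|_{34}\le C\sqrt{L_{ij}}\,2^{-j}\Big(\sum_{E_i}u_x^2\Big)^{1/2}\le Cs\Big(\omega_j\sum_{E_i}u_x^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality and (6), the sum over critical pairs is at most
$$Cs\Big(2s\sum_j\omega_j^{2/3}\Big)^{1/2}(Ks^{-7})^{1/2}\le C/s.$$
Thus $\sup_{\bar n,f}|\langle\phi-\phi^0,z^\zeta\rangle|\le\varepsilon/2$ with probability $1-O(s^{-17})$.

*Step 3: the coarse scales.* Let $\tau_l$ be the sum of the $\phi_{ij}(\bar n,f)$ over coarse pairs with $i+7j=l$. Let $\mathscr T$ consist of the resulting sequences. We may take for $L_l$ the sum of the $L_{ij}$ over coarse pairs with $i+7j\le l$. Writing $d=i-j\ge s$, we have $\lambda_{i+7j}=4^j2^{d/4}$. Hence, for large $k$,
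$$\sum_lL_l/\lambda_l\le C\sum_j\omega_j\sum_{d\ge s}d^22^{-d/4}\le\varepsilon.\tag{7}$$
For $x\in E_i$, the number $|e_x|_l$ vanishes unless $l=i+7j$ with $(i,j)$ coarse. In that case it is at most $3\cdot2^{-j}u_x$. Using $u_x\le2^{-i}$, we obtain
$$|e_x|_*^3\le Cu_x^2\sum_{d\ge s}2^{-d/2},\qquad\sum_l\lambda_l^3|e_x|_l^4\le Cu_x^2\sum_{d\ge s}2^{-5d/4}.\tag{8}$$

Take $\beta$ with finitely many finite entries. Apply Lemma 2 to
$$\Psi(z)=\max_{n,f}\{\langle\phi^0(\bar n,f),z\rangle-\beta(n,f)\}.$$
Fix a smooth $\chi$ between the indicators of $(-\infty,1]$ and $(-\infty,2]$, and put $h=\chi(\Phi/\varepsilon)$. By (7),
$$\mathbf 1\{\Psi\le0\}\le h\le\mathbf 1\{\Psi\le2\varepsilon\}.$$
Moreover, $|\partial_w^3h|\le C\varepsilon^{-3}|w|_*^3$ and $|\mathrm{tr}(A\nabla^2h)|\le C\varepsilon^{-2}[A]$.

Let $\hat\Sigma=\sum_tU_tU_t^{\mathsf T}$ and $\Sigma=\mathbb E\hat\Sigma$. Replace the summands of $z^1$, one at a time, by Gaussian vectors with the same covariances. Do the same for $z^\xi$, conditionally on the $a_t$. Each summand $w$, old or new, is supported on one row $t$ and has coordinates with bounded third moments. Also, $|w|_*^3\le K^2\sum_a|w_{t,a}|^3|e_{t,a}|_*^3$. By Taylor's formula, (6) and (8), replacing $z^1$ by $\mathrm N(0,\Sigma)$, or $z^\xi$ by $\mathrm N(0,\hat\Sigma)$, changes the expectation of $h$ by at most $C\varepsilon^{-3}K^32^{-s/2}$. Given the $a_t$, the law of $z^g$ is exactly $\mathrm N(0,\hat\Sigma)$.

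By Gaussian interpolation, the expectations of $h$ under $\mathrm N(0,\hat\Sigma)$ and $\mathrm N(0,\Sigma)$ differ by at most $C\varepsilon^{-2}[\hat\Sigma-\Sigma]$. This bound does not depend on $\beta$.

To estimate it, put $\vartheta_l=(\lambda_l^3\sum_x|e_x|_l^4)^{1/4}$. For $l\le l'$, there are at most $e^{2L_{l'}}$ sums $\sum_t\langle\tau_l,U_t\rangle\langle\tau'_{l'},U_t\rangle$. Their terms are independent and bounded by $4\max_a|e_{t,a}|_l\max_a|e_{t,a}|_{l'}$. The inequalities of Hoeffding and Hölder give
$$\mathbb E[\hat\Sigma-\Sigma]\le C\sum_{l\le l'}\Big(\frac{\lambda_l}{\lambda_{l'}}\Big)^{1/4}\Big(\frac{L_{l'}}{\lambda_{l'}}\Big)^{1/2}\vartheta_l\vartheta_{l'}\le C\Big(\sum_l\frac{L_l}{\lambda_l}\Big)^{1/2}\Big(\sum_l\vartheta_l^4\Big)^{1/2}.$$
By (6)–(8), this is at most $C(K2^{-s})^{1/2}$. All the errors in the expectation of $h$ are therefore exponentially small in $s$ on average.

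*Step 4: removing the array.* Let $\gamma$ be the law of the process $\langle\phi^0(\bar n,f),z\rangle$ for $z\sim\mathrm N(0,\Sigma)$. Let $p(Y)$ be the conditional probability of the exceptional event of Step 1, summed over the three choices of $\zeta$. For a good array, each of
$$\rho_{3\varepsilon}(\mathscr L(S^1\mid Y),\gamma),\qquad\rho_{3\varepsilon}(\mu_k^\xi,\gamma),\qquad\rho_{3\varepsilon}(\mu_k^g,\gamma)$$
has conditional mean at most $p(Y)+Cs^{-17}$.

The last bound also holds for the law $\mu'$ defined like $\mu_k^g$, but from the sample $(Y_{t,a_t+1})$, with columns counted modulo $K$. The triangle inequality eliminates $\gamma$, so the nets need not be chosen measurably. Integrating over the array, we get
$$\mathbb E\rho_{6\varepsilon}(\nu,\mu_k^g)\le Cs^{-17}\qquad\text{for }\nu=\mathscr L(S^1\mid Y),\ \mu_k^\xi,\ \mu'.$$
Unconditionally, $\mu'$ is an independent copy of $\mu_k^g$. Let $\bar\mu$ be their common mean. Convexity gives $\rho_{6\varepsilon}(\mu_k^1,\bar\mu)\le Cs^{-17}$ and $\mathbb E\rho_{6\varepsilon}(\bar\mu,\mu_k^g)\le Cs^{-17}$. One more triangle inequality finishes the proof. ∎

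Fix $k_0$ such that (4) and Lemma 3 hold for $k\ge k_0$. For $t\in I_k$ with $k\ge k_0$, put $o_t=\mathbf 1\{X_t\notin A_k\}$. If $o_t=0$, let $(\tilde X_t,\tilde\xi_t)=(X_t,\xi_t)$. If $o_t=1$, draw this pair afresh from $Q_k\otimes\mathscr L(\xi_1)$. This construction has two properties.

(a) The $\tilde X_t$ are independent with laws $Q_k$. They are independent of the family $(o_t,o_tf(X_t))_{t,f}$.

(b) Given $(\boldsymbol X,\tilde{\boldsymbol X})$, the $\tilde\xi_t$ are i.i.d. copies of $\xi_1$, independent of $(o_t\xi_t)_t$.

For $\zeta=1,\xi,g$, write $\tilde\zeta=1,\tilde\xi,g$ respectively, and set
$$T_n^\zeta f=n^{-1/2}\sum_{4^{k_0}\le t\le n}\big(\tilde\zeta_tf(\tilde X_t)-\mathbb E\tilde\zeta_tf(\tilde X_t)\big).$$
Call a nonnegative sequence *small* if it lies in $\ell^p$ for some finite $p$. Sums of small sequences are small. If $(\varepsilon_k)$ is small, so is $(\sum_{l\le k}2^{l-k}\varepsilon_l)$.

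**Lemma 4** Almost surely, $\sum_{4^{k_0}\le t\le n}F(\tilde X_t)^2=O(n)$. For $\zeta=1,\xi$, there are almost surely small sequences $(\Lambda_k^\zeta)$, depending only on $(o_t\zeta_tf(X_t))_{t,f}$, with the following property. Almost surely, for all large $k$ and all $n\in I_k$,
$$\|G_n-T_n^1\|\le\Lambda_k^1,\qquad\|D_{n,v}-T_n^\xi\|\le\Lambda_k^\xi.$$

**Proof** By (4), the means of $4^{-k}\sum_{I_k}o_tF(\tilde X_t)^2$ are $O(2^{-k})$. Together with the strong law for $F(X_t)^2$, this gives the first claim.

With bars denoting averages over $t\le n$,
$$D_{n,v}f=\bar y_n^{-1}\Big(n^{-1/2}\sum_{t\le n}\xi_tf(X_t)-\bar\xi_nG_nf\Big).\tag{9}$$
By (2) with $p=2$ and the Borel–Cantelli lemma, both $\|G_n\|$ and the norm of the multiplier process in (9) are $O(k)$ on $I_k$, almost surely. Likewise, $\bar\xi_n=O(k2^{-k})$. So $D_{n,v}$ differs from the multiplier process by $O(k^22^{-k})$.

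Next, center both sides of the identity
$$\zeta_tf(X_t)-\tilde\zeta_tf(\tilde X_t)=o_t\zeta_tf(X_t)-o_t\tilde\zeta_tf(\tilde X_t).$$
Let $M_k$ and $\tilde M_k$ be $2^{-k}$ times the largest norms of the partial sums, within $I_k$, of the two centered terms on the right. By (2) and (4), $\mathbb E\tilde M_k^2\le C2^{-k}$. Hence $\tilde M_k=O(2^{-k/4})$ almost surely.

Split the terms of $M_k$ according to whether $F(X_t)\le2^k$. By (2) and Rosenthal's inequality, the part with $F(X_t)\le2^k$ has sixth moment at most
$$C\theta_k(s_k)^3+C2^{-4k}PF^6\mathbf 1\{F\le2^k\}.$$
This is summable by (3), (4) and $PF^2<\infty$. In the other part, almost surely only finitely many observations occur in total. Its centering contributes at most $C2^kPF\mathbf 1\{F>2^k\}$, which is also summable. Thus $(M_k)$ is almost surely small.

The terms with $t<4^{k_0}$ contribute $O(2^{-k})$. So $\Lambda_k^\zeta=2^{-k/5}+\sum_{k_0\le l\le k}2^{l-k}M_l$ works. ∎

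For an array $b$, define
$$\Gamma_m^\zeta(b)=\mathbb P(T_n^\zeta f\le b_n(f)\ \forall f,\ \forall n\ge m).$$
The probability is unconditional for $\zeta=1$, and conditional on $\tilde{\boldsymbol X}$ for $\zeta=\xi,g$. Given a sequence $(\varepsilon_k)$, write $b+\varepsilon$ for the array $b_n(f)+\varepsilon_k$, $n\in I_k$.

**Lemma 5** Fix $\tilde{\boldsymbol X}$ satisfying the first claim of Lemma 4. For every $\eta>0$ and every small sequence $(\varepsilon_k)$,
$$\sup_{b\ge\eta}\{\Gamma_m^g(b+\varepsilon)-\Gamma_m^g(b)\}\to0\qquad(m\to\infty).$$

**Proof** Let $\sigma_{n,f}$ be the standard deviation of $T_n^gf$. Consider the Gaussian process $2^{-k}\sqrt n\,T_n^gf$ on $I_k\times\mathscr F$. Its canonical metric has covering number at most $Cr^{-2}e^{H(r)}$ at radius $Cr$, for $r\le1$, where $C$ may now depend on $\tilde{\boldsymbol X}$. To see this, cover $\mathscr F$ by Condition 2, and cover the values of $4^{-k}\sum_{t\le n}F(\tilde X_t)^2$ by intervals of length $r^2$. Dudley's bound gives
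$$\mathbb E\sup\{|T_n^gf|:n\in I_k,\ \sigma_{n,f}\le r\}\le\psi(r),$$
where $\psi$ is bounded, does not depend on $k$, and satisfies $\psi(0+)=0$.

We may assume $\varepsilon_k>0$. Put $r_k=\varepsilon_k^{1/4}$, and call a constraint $(n,f)$ with $n\in I_k$ remote if $\sigma_{n,f}<r_kb_n(f)$. Over the remote constraints of $I_k$, the variables $T_n^gf/b_n(f)$ have standard deviations at most $r_k$. Splitting at $\sigma_{n,f}=r_k^{1/2}$ shows that their supremum has mean at most $\psi(r_k^{1/2})/\eta+r_k^{1/2}\sup\psi$. This is at most $1/2$ for large $k$. By Gaussian concentration [24], the probability that one of these constraints is violated is at most $\exp\{-1/(8r_k^2)\}$. These bounds are summable, so the remote constraints may be dropped.

By monotone limits, it suffices to treat finitely many of the remaining constraints. For the boundary $b+\theta\varepsilon$, $0\le\theta\le1$, they define a polyhedron $\{\langle\nu_j,g\rangle\le x_j+\theta x_j'\ \forall j\}$. Here the $\nu_j$ are unit vectors, and a constraint from $I_k$ has $0<x_j\le1/r_k$ and $x_j'\le\varepsilon_k/(\eta r_k)$.

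For almost every $\theta$, the derivative of the Gaussian measure of this polyhedron is the sum over its facets of $x_j'$ times the Gaussian surface measure of the facet. Following [21], attach to each facet the union of the outward normal rays from its relative interior. These sets are disjoint. By Mills' inequality, the surface measure of a facet is at most $1+x_j+x_j'$ times the Gaussian measure of its set. For large $m$, the derivative is therefore at most
$$\max_jx_j'(1+x_j+x_j')\le3\eta^{-1}\sup\{\varepsilon_k^{1/2}:4^{k+1}>m\},$$
which tends to zero. ∎

**Proof of Theorem 1** By Lemma 3 and (3), $\sum R_k<\infty$ almost surely. Fix a realization of $(\boldsymbol X,\tilde{\boldsymbol X})$ for which this holds and for which the conclusions of Lemma 4 hold with conditional probability one.

Let $\zeta=1$ or $\xi$, and let $k_1\ge k_0$. For the moment, delete the blocks before $I_{k_1}$ from $T^\zeta$, and impose the constraints only up to a finite horizon. The remaining blocks are independent. When all blocks but $I_k$ are frozen, the constraints either fail already or take the form $S^\zeta\le\beta$. Indeed, later constraints involve $I_k$ only through the final values of $S^\zeta$.

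We may therefore exchange $\mu_k^\zeta$ and $\mu_k^g$ in either direction. This costs $R_k$ in probability, and raises the boundary by at most $12s_k^{-1/2}2^{k-k'}$ on each $I_{k'}$ with $k'\ge k$. Make this exchange for every $k\ge k_1$, and let the horizon tend to infinity.

With probability tending to one as $m\to\infty$, the deleted blocks contribute at most $2^{-k/2}$ on every $I_k$ that meets $[m,\infty)$. Letting first $m\to\infty$ and then $k_1\to\infty$, we obtain, uniformly in $b$,
$$\Gamma_m^g(b-\delta)-o(1)\le\Gamma_m^\zeta(b)\le\Gamma_m^g(b+\delta)+o(1).\tag{10}$$
Here $\delta_k=2^{1-k/2}+12\sum_{l\le k}2^{l-k}s_l^{-1/2}$, which is small by (3).

By (a), $\Lambda^1$ is independent of $T^1$. By (b), $\Lambda^\xi$ is conditionally independent of $T^\xi$. Condition on $\Lambda^\zeta$, and use Lemma 4 and (10). Each of the two probabilities in part 2) then lies between
$$\mathbb E_\Lambda\Gamma_m^g(b-\delta-\Lambda^\zeta)-o(1)\qquad\text{and}\qquad\mathbb E_\Lambda\Gamma_m^g(b+\delta+\Lambda^\zeta)+o(1).$$
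Here $\Gamma_m^g$ is held fixed, and only $\Lambda^\zeta$ is integrated: under its unconditional law for $\zeta=1$, and its conditional law for $\zeta=\xi$. By Lemma 5 with $\eta/2$ and dominated convergence, both bounds equal $\Gamma_m^g(b)+o(1)$, uniformly in $b\ge\eta$. This proves part 2).

Part 1) is trivial if all variances vanish. Otherwise, choose $f_0$ with $Pf_0^2>0$. Part 2) covers the boundaries with $b_n\ge\eta$ for all $n\ge m$. For any other boundary, the central limit theorem and part 2) bound both probabilities in (1) by $\mathbb P(|\mathrm N(0,Pf_0^2)|\le\eta)+o(1)$. Now let $\eta\to0$. ∎

**Proof of Corollary 1** For part 1), on $\{\Delta_m\le\varepsilon\}$ the value $c^*$ lies between the $(1-\alpha\mp\varepsilon)$-quantiles of $\max_{m\le n\le N} w_n\|G_n\|$. The largest atom of this maximum tends to zero uniformly. For boundaries above $\eta$, this follows from Lemma 5 and the comparison with $\Gamma_m^g$ just made. For the others, it follows from the last paragraph of the preceding proof. Let $\varepsilon\to0$.

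For part 2), let $p_n$ be the true probability of a crossing in $[m,n]$. On $\{\Delta_m\le\varepsilon\}$, bands are reported only during the deterministic initial segment $\{n:p_n\le\alpha+\varepsilon\}$. A crossing in that segment has probability at most $\alpha+\varepsilon$. ∎

**Proof of Theorem 2** Let $P$ be uniform on $[0,1)$, and cut this interval into $d$ equal cells $J$. Let $\mathscr E_d$ consist of the $2^d$ functions that equal $\pm d^{-1/2}$ on each cell. We need four facts; the concentration inequalities used are in [24].

(i) Both $\|G_n\|_{\mathscr E_d}$ and $\|D_{n,v}\|_{\mathscr E_d}$ are at most $2\sqrt{n/d}$.

(ii) $\|G_n\|_{\mathscr E_d}$ has mean at most $1$. By bounded differences, it deviates from its mean by more than $t$ with probability at most $2e^{-dt^2/2}$. For $d=2n$, the mean is $\sqrt2(1-1/(2n))^n\to\sqrt{2/e}>0.85$.

(iii) As $d\to\infty$, $\|B_n\|_{\mathscr E_d}\to\sqrt{2/\pi}$ in probability, by the law of large numbers.

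(iv) We have $\|D_{n,v}\|_{\mathscr E_d}\le\bar y_n^{-1}(W+\sqrt{n/d}\,|\bar\xi_n|)$, where
$$W=(nd)^{-1/2}\sum_J\Big|\sum_{t\le n,\,X_t\in J}\xi_t\Big|.$$
Stirling's inequality gives $\mathbb E|\xi_1+\dots+\xi_j|=2j^{j+1}e^{-j}/j!\le\sqrt{2j/\pi}$. Hence $\mathbb E(W\mid\boldsymbol X)\le\sqrt{2/\pi}<0.8$. Also, $W$ is a $d^{-1/2}$-Lipschitz function of $(\xi_1,\dots,\xi_n)$. By the Poincaré inequality for the exponential law, it exceeds its conditional mean by $t$ with probability at most $Ce^{-ct\sqrt d}$.

We choose finite symmetric classes $\mathscr G_r$ inductively, and put
$$\mathscr F_r=\Big\{\sum_{i\le r}2^{-i}f_i:f_i\in\mathscr G_i\Big\},\qquad\mathscr F=\bigcup_r\mathscr F_r,$$
with $\mathscr F_0=\{0\}$. For each of our processes, $\|\cdot\|=\sum_r2^{-r}\|\cdot\|_{\mathscr G_r}$.

Given $\mathscr F_{r-1}$, let $\delta=2^{-r}/100$. For fixed $R$ and $m\to\infty$, the maxima of the $\mathscr F_{r-1}$-norms of $G_n$, $D_{n,v}$ and $B_n$ over $[m,Rm]$ have the same unconditional limit law. This follows from the functional central limit theorem and (9). For Brownian motion $\mathsf W$, [9] gives
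$$\max_{1\le t\le R}|\mathsf W_t|/\sqrt t-\sqrt{2\log\log R}\to0$$
in probability as $R\to\infty$. Since $\mathscr F_{r-1}$ is finite, we can fix $R$ and $c_r$ such that, for all large $m$, each of the three maxima is within $\delta$ of $c_r$ with probability at least $1-2^{-r}$.

1) Fix such an $m\ge r$, and take $\mathscr G_r=\mathscr E_{d_r}$ with $d_r\ge4d_{r-1}$. By (i), we can choose $d_r$ so large that $\|G_n\|_{\mathscr E_d}\le1/100$ for all $n\le Rm$ and $d\ge d_r$. By (iii), we can also ensure that $\|B_n\|_{\mathscr G_r}\ge1/2$ on $[m,Rm]$ with probability at least $1-2^{-r}$.

Use the boundary $c_r+10\delta$ on this window and $\infty$ elsewhere. With probabilities tending to one as $r\to\infty$, $G_n$ stays below it and $B_n$ crosses it.

It remains to check Condition 2, with $F=1$. Put $t_r=2^{1-r}d_r^{-1/2}$. Truncation after $r$ terms gives $H(t)\le Cd_r$ for $t>t_{r+1}$. The entropy integral is therefore at most $C+C\sum_rt_r\sqrt{d_r}<\infty$.

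2) Take instead $\mathscr G_r=\bigcup_{2m\le d\le2Rm}\mathscr E_d$. By (ii), (iv) and a union bound, we can choose $m\ge r$ so large that, with probability at least $1-2^{-r}$,
$$\|G_n\|_{\mathscr G_r}\ge0.85,\qquad\|D_{n,v}\|_{\mathscr G_r}\le0.8\qquad(m\le n\le Rm).$$
By (i), we can also make both norms at most $1/100$ on all earlier windows.

On the $r$-th window, $\max\|G_n\|\ge c_r+84\delta$ and $\max\|D_{n,v}\|\le c_r+82\delta$, outside events with summable probabilities. The conditional probabilities of these events tend to zero almost surely. The boundaries $c_r+83\delta$ thus give $\Delta_m=1$ for every $m$.

By (ii), $\mathbb E\sup_d\|G_n\|_{\mathscr E_d}\le C$. Truncation to $r$ terms therefore approximates $G_n$ by a finite-dimensional process, with mean error $C2^{-r}$ uniformly in $n$. Hence $\mathscr F$ is Donsker.

3) The variables $\|G_n\|$ are tight. So, for almost every $\boldsymbol X$, there is $C$ with $\mathbb P(\|D_{n,v}\|>C\mid\boldsymbol X)\le1/8$ for large $n$. Interchanging $y_1$ and $y_n$ preserves the conditional law, and changes $D_{n,v}f$ by
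$$\frac{(y_1-y_n)(f(X_n)-f(X_1))}{\bar y_n\sqrt n}.$$
This change has norm at most $2C$ with conditional probability at least $3/4$. On the other hand, $|y_1-y_n|/\bar y_n\ge1/2$ with probability tending to $e^{-1/2}>1/4$. Thus $\sup_f|f(X_n)-f(X_1)|\le4C\sqrt n$ eventually.

Since $\sup_f|f(X_1)-Pf|$ is finite, $\sup_f|f(X_n)-Pf|=O(\sqrt n)$ almost surely. The second Borel–Cantelli lemma gives $P\sup_f|f-Pf|^2<\infty$. ∎
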